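# A Short Proof that the Power of Preemption on Unrelated Machines Is 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** For makespan minimization on unrelated parallel machines, the power of preemption is the supremum, over all instances, of the ratio between the optimal nonpreemptive and the optimal preemptive makespan. Correa, Skutella and Verschae showed that it equals 4, and that so does the integrality gap of the linear program of Lawler and Labetoulle. We give a short proof of both statements. For the lower bound we replace their iterative construction and its termination analysis by a tree whose processing times are given in closed form. An edge coloring of the tree is a good preemptive schedule, and the inequality of arithmetic and geometric means, applied at one machine, bounds every nonpreemptive schedule. For the upper bound we condense the known rounding argument so that it uses only Hall's marriage theorem.

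## 1 Introduction

**The problem and known results.** An instance of $R||C_{\max}$ consists of a finite set $M$ of machines, a finite nonempty set $J$ of jobs, and processing times $p_{ij}\in(0,\infty]$, where each job has a finite processing time on some machine. A nonpreemptive schedule assigns each job to one machine. Its makespan is the largest load, that is, the largest total processing time assigned to a machine. In the preemptive problem $R|pmtn|C_{\max}$, running job $j$ on machine $i$ for $t$ time units completes a fraction $t/p_{ij}$ of it. Jobs may be interrupted and moved, as long as no machine runs two jobs at once and no job runs on two machines at once.

The nonpreemptive problem is NP-hard, and Lenstra, Shmoys and Tardos [6] gave a 2-approximation algorithm for it. The preemptive problem was solved by Lawler and Labetoulle [5] by means of the following linear program:

$$
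\begin{aligned}
\text{[LL]}\qquad \min\ C \qquad& \\
\sum_{i\in M}x_{ij}&=1 &&\text{for all } j\in J, &&(1)\\
\sum_{j\in J}p_{ij}x_{ij}&\le C &&\text{for all } i\in M, &&(2)\\
\sum_{i\in M}p_{ij}x_{ij}&\le C &&\text{for all } j\in J, &&(3)\\
x_{ij}&\ge 0 &&\text{for all } i\in M,\ j\in J.
\end{aligned}
$$

Variables with $p_{ij}=\infty$ are fixed to zero and omitted from the sums.

**Power of preemption.** Write $\mathrm{OPT}$ and $\mathrm{PRE}$ for the optimal nonpreemptive and preemptive makespans, and $\mathrm{LP}$ for the value of [LL]. A preemptive schedule of makespan $C$ gives a feasible solution $(x,C)$ if we let $x_{ij}$ be the fraction of job $j$ completed on machine $i$. Hence

$$\mathrm{LP}\le \mathrm{PRE}\le \mathrm{OPT}. \tag{4}$$

In fact $\mathrm{LP}=\mathrm{PRE}$ [5], but we will not need this. The *power of preemption* is the supremum of $\mathrm{OPT}/\mathrm{PRE}$ over all instances, and the *integrality gap* of [LL] is the supremum of $\mathrm{OPT}/\mathrm{LP}$. Correa, Skutella and Verschae [2,3] determined that both are 4. The upper bound goes back to Lin and Vitter [7], where it is attributed to Shmoys and Tardos (see [3,9]). It is obtained by discarding job–machine pairs with large processing time and then applying the rounding of [8].

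**Relation to earlier constructions.** The work closest to ours is the lower bound of Correa, Skutella and Verschae, which we describe as it appears in [2]. For a target ratio $\beta<4$, they repeatedly copy an instance and join the copies by new jobs and machines. The result is a tree in which a job is fast on its parent machine and slow on its child machines. The fraction of a job placed on its parent is tuned, level by level, so that a certain load is exactly $\beta C$. This leads to the recurrence

$$f_{n+1}=\frac{(\beta-1)f_n-1}{\beta f_n-1}.$$

They carry four invariants through the construction and treat the first and last steps separately. They then show that the process stops, by a monotonicity lemma and an analysis of the fixed points of the recurrence. Trees with fast parents and slow children also appear in the lower bounds of Verschae and Wiese [9] for the configuration LP and of Chen [1] for malleable jobs.

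**Our contribution.** We reprove the theorem on the power of preemption from [2,3]. The approximation algorithms for orders in those papers are separate results and are not treated here.

We take the shape of the tree from [2]. The new observation is that the fractions need no tuning. The recurrence above solves the equation $1/f_n+1/(1-f_{n+1})=\beta$, whereas a lower bound needs only an inequality. Since $1/f+1/(1-f)\ge4$ for *every* $f\in(0,1)$, any sequence that crosses $[0,1]$ in small steps will do, and we take $0,\frac1N,\frac2N,\dots,1$. This removes the target ratio, the recurrence, the invariants and the termination proof. It also yields the explicit ratio $4N^2/(N+1)^2$. We write down the preemptive schedule directly, using the classical correspondence between edge colorings and timetables, so the theorem of [5] is not required either.

The ideas in our upper bound are known: filtering is from [7], and sorting jobs into unit slots is from [8]. We combine them in one direct argument, which does not renormalize the filtered solution and does not invoke a rounding theorem.

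## 2 A Direct Rounding Argument

The only result that we quote is the marriage theorem.

**Theorem 1 (Hall [4]).** *Let $(S_j)_{j\in J}$ be a finite family of finite sets such that $\bigl|\bigcup_{j\in K}S_j\bigr|\ge|K|$ for all $K\subseteq J$. Then there are pairwise distinct elements $s_j\in S_j$, $j\in J$.*

**Lemma 1.** *If $(x,C)$ is feasible for* [LL], *then there is a nonpreemptive schedule of makespan at most $4C$.*

*Proof.* Scale the processing times so that $C=1$. Put $y_{ij}=2x_{ij}$ if $p_{ij}\le2$, and $y_{ij}=0$ otherwise. By (3), each job $j$ has $\sum_{i:\,p_{ij}>2}x_{ij}\le 1/2$. So (1) gives $\sum_i y_{ij}\ge1$.

Give each machine $i$ its own copy of the half-line $[0,\infty)$. On it, starting at 0, lay out the jobs with $y_{ij}>0$ in order of nonincreasing $p_{ij}$, as consecutive intervals of the form $[a,a+y_{ij})$. Let $h_i$ be the function that equals $p_{ij}$ on the interval of job $j$ and vanishes after the last interval. Then $h_i$ is nonincreasing, $h_i(0)\le2$, and $\int_0^\infty h_i=\sum_j p_{ij}y_{ij}\le2$ by (2).

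Cut every half-line into *slots* $[s,s+1)$, $s=0,1,2,\dots$. The intervals belonging to any $k$ jobs are disjoint and have total length at least $k$, so they meet at least $k$ slots. By Theorem 1 we can give the jobs distinct slots, each job receiving a slot that meets one of its intervals. Assign each job to the machine that owns its slot. If job $j$ receives slot $[s,s+1)$ of machine $i$, then $p_{ij}\le h_i(s)$, because $h_i$ is nonincreasing. Thus the load of machine $i$ is at most

$$\sum_{s=0}^{\infty}h_i(s)\ \le\ h_i(0)+\int_0^\infty h_i(t)\,dt\ \le\ 4. \qquad\square$$

### A Matching Lower Bound for $R||C_{\max}$

Fix an integer $N\ge1$ and consider the complete $N$-ary tree whose root has depth 0 and whose leaves have depth $2N$. In the instance $I_N$, the vertices of even depth are the jobs and the vertices of odd depth are the machines. A job of depth $2k$ is said to have *level* $k$. For a job $j$ of level $k\in\{0,\dots,N\}$, define

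$$
p_{ij}=\begin{cases}
N/k & \text{if $i$ is the parent of $j$},\\
N^2/(N-k) & \text{if $i$ is a child of $j$},\\
\infty & \text{otherwise}.
\end{cases}
$$

No denominator vanishes, since the root ($k=0$) has no parent and the leaves ($k=N$) have no children.

```
         job j of level k
                |             processing time N²/(N−k)
            machine i         (one of the N children of j)
            /  ...  \         processing time N/(k+1) each
      N jobs of level k+1
```

**Fig. 1.** A machine of $I_N$ and the jobs it can process.

**Lemma 2.** *Instance $I_N$ has a preemptive schedule of makespan at most $N+1$.*

*Proof.* Color the edges of the tree with $1,\dots,N+1$, working down from the root. At each inner vertex, give the $N$ edges to its children distinct colors, different from the color of the edge to its parent if there is one. For each edge $\{i,j\}$ of color $c$, run job $j$ on machine $i$ during $[c-1,c)$. Edges sharing a vertex have different colors, so no job and no machine is used twice at the same time.

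A job of level $k$ runs for one time unit on each of its neighbors. The fraction of it that is completed is therefore

$$\frac kN+N\cdot\frac{N-k}{N^2}=1.$$

This includes the root and the leaves, for which the term of the missing neighbors is zero. $\square$

**Lemma 3.** *Every nonpreemptive schedule of $I_N$ has makespan at least $4N^2/(N+1)$.*

*Proof.* We may assume that the makespan is finite, so that every job is assigned to its parent or to one of its children. The root is assigned to a child. Among all jobs assigned to a child, let $j$ be a deepest one, let $k$ be its level, and let $i$ be its machine. The $N$ children of $i$ are jobs of level $k+1$. By the choice of $j$, all of them are assigned to their parent $i$ (see Figure 1). The load of $i$ is then

$$\frac{N^2}{N-k}+N\cdot\frac{N}{k+1}=\frac{N^2(N+1)}{(N-k)(k+1)}\ \ge\ \frac{4N^2}{N+1},$$

since two numbers with sum $N+1$ have product at most $(N+1)^2/4$. $\square$

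**Theorem 2.** *The power of preemption for $R||C_{\max}$ and the integrality gap of* [LL] *are both equal to 4.*

*Proof.* By (4) and Lemma 1, every instance satisfies $\mathrm{OPT}/\mathrm{PRE}\le\mathrm{OPT}/\mathrm{LP}\le4$. By Lemmas 2 and 3, instance $I_N$ satisfies $\mathrm{OPT}/\mathrm{PRE}\ge4N^2/(N+1)^2$, which tends to 4 as $N\to\infty$. $\square$

## 3 Further Remarks

The rounding in Lemma 1 takes polynomial time for rational input. It sorts the jobs on each machine and computes one bipartite matching, with at most $2|J|$ nonempty slots per machine.

The lower bound does not depend on infinite processing times. If each of them is replaced by $4N$, the schedule of Lemma 2 is unaffected. Lemma 3 also remains true, because a schedule that uses one of these pairs has makespan at least $4N$.

## References

1. Chen, C.-Y.: Tight integrality gaps for malleable scheduling beyond identical machines. arXiv:2612.32992 (2026)
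2. Correa, J.R., Skutella, M., Verschae, J.: The power of preemption on unrelated machines and applications to scheduling orders. In: APPROX and RANDOM 2009. LNCS, vol. 5687, pp. 84–97. Springer, Heidelberg (2009)
3. Correa, J.R., Skutella, M., Verschae, J.: The power of preemption on unrelated machines and applications to scheduling orders. Math. Oper. Res. 37, 379–398 (2012)
4. Hall, P.: On representatives of subsets. J. London Math. Soc. 10, 26–30 (1935)
5. Lawler, E.L., Labetoulle, J.: On preemptive scheduling of unrelated parallel processors by linear programming. J. ACM 25, 612–619 (1978)
6. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46, 259–271 (1990)
7. Lin, J.-H., Vitter, J.S.: ε-approximations with minimum packing constraint violation. In: Proceedings of the 24th Annual ACM Symposium on Theory of Computing (STOC), pp. 771–782 (1992)
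8. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Mathematical Programming 62, 461–474 (1993)
9. Verschae, J., Wiese, A.: On the configuration-LP for scheduling on unrelated machines. arXiv:1011.4957 (2010)
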